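# Exact Boundary Points of the Secrecy Capacity Region of the Gaussian Z-Interference Channel with Shared Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-user Gaussian Z-interference channel with a shared key, user 2 must hide its message from the receiver it interferes with. When the key is too short, user 1 can jam its own receiver, at a cost in rate. This paper determines that cost exactly on parts of the boundary of the secrecy capacity region under strong interference. The results assume that user 1 has enough power to jam, and that $\mathrm{SNR}_2$ and $\mathrm{INR}-\mathrm{SNR}_2$ exceed finite thresholds depending on the key rate and the slope of the boundary. They give a curved arc of the boundary and the corner point at which user 2 attains its single-user capacity. Both are achieved by lattice jamming. The converse allows arbitrary stochastic encoders. It rests on a new entropy power inequality that is sharp for discrete inputs observed through a common noise. At the corner, the key-splitting scheme of Somalatha U and Mohapatra falls short by at least $\frac12\log\frac{\mathrm{INR}}{1+\mathrm{SNR}_2}$. The entire region is not determined.

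## I. Introduction

A wireless link can obtain secrecy from a shared key or from interference at the eavesdropper. In a network, the interfering user has its own message to send. It is therefore natural to ask how much rate this user must give up to make up for a shortage of key.

Somalatha U and Mohapatra [1] studied a basic model for this question, the Gaussian Z-interference channel (Z-IC) with a key of finite rate. They combined one-time pads, wiretap coding and Gaussian artificial noise, and derived outer bounds. The optimal use of these resources remained open. This paper identifies it, with matching converses at finite SNR, in the regimes described below.

### A. Related work

Without a key, the secrecy capacity region of the weak Gaussian Z-IC is known within one bit [2], and its corner points are studied in [3]. A helping interferer is considered in [4]. He and Yener [5] showed the advantage of structured jamming over Gaussian codes. Chan and Jafar [6] characterized the secure generalized degrees of freedom of the Z-channel. Such asymptotic results do not decide whether structured jamming is exactly optimal on a given channel. Without secrecy, the strong-interference region is classical [7], and Polyanskiy and Wu [8] settled the missing corner under weak interference.

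The converse needed here is a discrete entropy power inequality (EPI). Tao [9] proved such an inequality in torsion-free groups, and Wang [10] treated summands with different laws. Their gain is half a bit in total, whereas a coding converse needs a gain proportional to the blocklength. The multidimensional results of [11] assume log-concavity, which cannot be imposed on a code.

Several tools are borrowed. The scheme uses lattice alignment as in [5], dithered shaping [12], and the key as wiretap randomization [1], [13]. The converse uses Stam's score identity [14], the noise splitting of Verdú and Guo [15], and auxiliary receivers in the spirit of [16]. Its posterior-sampling step is related to a mutual information bound of Haussler and Opper [17].

### B. Contributions

Rates are in nats unless stated otherwise. Let $C(x)=\frac12\log(1+x)$, $C_2=C(\mathrm{SNR}_2)$ and $C_\Sigma=C(\mathrm{SNR}_1+\mathrm{INR})$. For key rate $R_K$, the strong-interference results concern the curve
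$$e^{-2(C_\Sigma-C_2-R_1)}+e^{-2(C_2+R_K-R_2)}=1. \tag{1}$$

1. Theorem 3 shows that the corner point with $R_2=C_2$ lies on (1). It assumes $R_K\ge C(\mathrm{INR}/\mathrm{SNR}_1)$, $e^{-2R_K}\mathrm{SNR}_2\ge700$ and $(1-e^{-2R_K})(\mathrm{INR}-\mathrm{SNR}_2)\ge2700$. A weak-interference counterpart is also given.
2. Theorem 4 shows that, for every $0<\mu<1$ and $R_K\ge0$, a point of (1) maximizes $\mu R_1+R_2$. It assumes $\mathrm{INR}\ge2\,\mathrm{SNR}_2$, enough jamming power, and $\mathrm{SNR}_2$ above a threshold depending on $\mu$ and $R_K$. The threshold is explicit for $\mu\le1/3$.
3. Theorem 2 is the inequality behind both results. Its error is proportional to user 2's gap to capacity, with a coefficient independent of the blocklength.

## II. System Model

After rescaling, the channel of [1] is
$$Y_1=X_1+X_2+Z_1,\qquad Y_2=X_2+\sqrt N\,Z_2, \tag{2}$$
where $Z_1,Z_2$ are standard Gaussian. Over $n$ uses, the inputs satisfy $\mathbb E\|X_1\|^2\le nP$ and $\mathbb E\|X_2\|^2\le nB$. Thus
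$$P=\mathrm{SNR}_1,\qquad B=\mathrm{INR},\qquad \Gamma:=B/N=\mathrm{SNR}_2.$$
The interference is strong if $B>\Gamma$.

The messages $W_1,W_2$ and the key $K$ are independent and uniform, with $H(K)\le nR_K$. Only transmitter 2 and receiver 2 know $K$. Both encoders may use private randomness. The region $\mathcal C(R_K)$ consists of the limiting rate pairs of codes with vanishing error probabilities and $I(W_2;Y_1)=o(n)$. It is closed.

Throughout, $S=X_1+X_2$, $0<\lambda<1$, $\bar\lambda=1-\lambda$, and $H_b$ is the binary entropy. The symbol $G_t$ denotes an $\mathcal N(0,tI)$ vector independent of everything else. The divergence of $A\in\mathbb R^n$ from $\mathcal N(0,sI)$ is
$$D_s(A)=\frac n2\log(2\pi s)+\frac{\mathbb E\|A\|^2}{2s}-h(A). \tag{3}$$
For $\lambda\le e^{-2R_K}$, parametrize (1) by
$$R_1(\lambda)=C_\Sigma-C_2+\tfrac12\log\bar\lambda,\qquad R_2(\lambda)=C_2+R_K+\tfrac12\log\lambda.$$

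## III. Achievable Schemes

### A. Key as wiretap randomization

The following standard coding lemma reduces achievability to an entropy calculation.

**Lemma 1.** Let $(V,X_1)$ be independent of $(T,X_2)$, where $X_1,X_2\in\mathbb R^\ell$ satisfy the power constraints. Then $\mathcal C(R_K)$ contains every positive rate pair with
$$\ell R_1\le I(V;Y_1|T),\qquad \ell R_2\le I(X_2;Y_2|T)-[I(X_2;Y_1|V,T)-\ell R_K]^+.$$

*Proof.* By closure, assume strict inequalities. Use $m$ blocks of length $\ell$. Draw a public i.i.d. sequence $T^m$, i.i.d. codewords $V^m(w_1)$, and codewords $X_2^m(w_2,k,r)$ from $P_{X_2|T}$. Here $k$ is the key, and $r$ is a private random index whose rate per block slightly exceeds the bracketed term. Transmitter 1 passes its codeword through $P_{X_1|V}$.

Averaged over the codebooks, receiver 1 sees the memoryless channel $V\to(Y_1,T)$ and decodes $w_1$. Receiver 2 knows $k$ and decodes $(w_2,r)$.

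To bound the leakage, give $V^m$ to receiver 1. Let $M$ be the number of pairs $(k,r)$, and let $\imath$ be the information density of $X_2^m$ and $Y_1^m$ given $(V^m,T^m)$. Jensen's inequality over the untransmitted codewords bounds the average leakage by $\mathbb E\log(1+e^{\imath}/M)$, as in [18]. This is $o(m)$ by the $L^1$ law of large numbers.

Some realization therefore has vanishing errors, leakage $o(m)$, and powers at most $P+o(1)$ and $B+o(1)$. Appending $o(m)$ idle slots meets the power constraints. ∎

### B. Lattice jamming

**Theorem 1.** Suppose $B>1+\Gamma$, $1/\Gamma\le\lambda\le e^{-2R_K}$ and $Q:=\lambda B/\bar\lambda\le P$. Then $(R_1(\lambda),R_2(\lambda))\in\mathcal C(R_K)$.

*Proof.* Put $\sigma=BN/(B+N)$. For a lattice $\Lambda\subset\mathbb R^\ell$ of covolume $\omega=(2\pi e\sigma)^{\ell/2}$, let $\psi(t)=h(G_t\bmod\Lambda)$. This function is nondecreasing and at most $\log\omega$. Also
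$$H(G_t\mid G_t\bmod\Lambda)=h(G_t)-\psi(t).$$

For $\ell\ge2$, Siegel's theorem [19] gives a random lattice of covolume $\omega$ such that $\mathbb E\sum_{x\in\Lambda\setminus\{0\}}g(x)=\omega^{-1}\int g$ for integrable $g$. If $\varphi$ is the density of $G_\sigma$, Jensen's inequality yields
$$\mathbb E_\Lambda\psi(\sigma)\ge-\mathbb E\log\big(\varphi(G_\sigma)+\omega^{-1}\big)\ge\log\omega-\log2-\sqrt{\ell/2}.$$
The last step uses $\omega\varphi(x)=e^{(\ell-\|x\|^2/\sigma)/2}$. We can thus fix lattices with
$$\psi(t)=\log\omega-o(\ell)\qquad\text{for all }t\ge\sigma. \tag{4}$$

Take independent white Gaussian vectors $X_2,J,A$ of variances $B,Q,P-Q$, and set
$$T=X_2\bmod\Lambda,\qquad X_1=A+J,\qquad V=(A,\ J\bmod\Lambda).$$
The conditional variance of $X_2$ is $\sigma$ given $Y_2$. It is at least $\sigma$ given $Y_1$, because $P\ge\lambda B\ge N$. By (4), both $I(T;Y_1)$ and $I(T;Y_2)$ are $o(\ell)$. In particular, $I(X_2;Y_2|T)=\ell C_2-o(\ell)$.

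The pair $(V,T)$ determines the coset of $J+X_2$. Hence
$$H(J+X_2|V,T)\le h(G_{Q+B})-\psi(Q+B)=\ell C_2-\tfrac\ell2\log\bar\lambda+o(\ell).$$
It follows that
$$I(V;Y_1|T)=I(S;Y_1)-I(T;Y_1)-I(S;Y_1|V,T)\ge\ell R_1(\lambda)-o(\ell).$$
By monotonicity of $\psi$,
$$I(X_2;Y_1|V,T)\le H(J+X_2|V,T)-H(J|V)\le\tfrac\ell2\log\tfrac{Q+B}{Q}=-\tfrac\ell2\log\lambda.$$
Apply Lemma 1 and let $\ell\to\infty$. ∎

*Remark.* The coset of the jamming signal carries data for user 1. Only its position within the coset is spent on secrecy.

## IV. Outer Bounds

Let $X_1$ be independent of $(U,X_2)$, with $X_1,X_2\in\mathbb R^n$ and outputs given by (2). Define
$$L=I(U;Y_1)+I(X_2;Y_2|U),\qquad \Delta=I(S;Y_1)-I(X_2;Y_2),$$
$$\Phi=\lambda L+\bar\lambda\Delta,\qquad d=nC_2-I(X_2;Y_2).$$
In the converse, $U$ will be $(W_2,K)$, and $L$ and $\Delta$ will measure the rate losses of users 2 and 1.

**Theorem 2.** Suppose $\mathbb E\|X_1\|^2<\infty$, $\mathbb E\|X_2\|^2\le nB$, and
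$$\lambda\Gamma\ge700,\qquad\bar\lambda(B-\Gamma)\ge2700. \tag{5}$$
Then
$$\Phi\ge\frac n2H_b(\lambda)-c\,d \tag{6}$$
holds with $c=1.6\,\bar\lambda+13000/(\bar\lambda\Gamma)$. It also holds with any prescribed $c>0$ once $\min\{\Gamma,B-\Gamma\}$ exceeds a threshold depending only on $\lambda$ and $c$.

The proof occupies this section. Center both inputs and multiply all signals by $\sqrt{\bar\lambda/B}$. The noise precisions (inverse variances) become
$$\gamma_1=B/\bar\lambda,\qquad\gamma_2=\Gamma/\bar\lambda.$$
Assign to $X_1,X_2$ the *nominal variances* $p_1=\lambda$ and $p_2=\bar\lambda$. These only specify Gaussian reference measures and need not equal the actual variances. Put $\beta=\lambda\bar\lambda$.

### A. Divergence under Gaussian smoothing

For a centered, square-integrable $X$ with nominal variance $p$, define
$$f(t)=(p+t)D_{p+t}(X+G_t),\qquad \mathcal D(v)=D_{p+t}(X+G_t)\ \text{ at }\ v=\frac t{p+t}.$$
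The first lemma turns linear inequalities between these divergences into pointwise inequalities between piecewise linear functions.

**Lemma 2.** There is a nonnegative measure $\nu$ on $(0,1]$ such that
$$\mathcal D(v)=\int(w-v)^+d\nu(w),\qquad f(t)=\int\big(pw-(1-w)t\big)^+d\nu(w). \tag{7}$$
Let $V=X+G_{pv/(1-v)}$. Let $\widehat{\mathcal D}$ and $\hat\nu$ correspond to the conditional law of $(X-\mathbb E[X|V])/\sqrt v$ given $V$, again with nominal variance $p$. For every continuous piecewise linear $g$ that vanishes near zero,
$$\mathbb E\int g\,d\hat\nu=\int_{w\le v}v\,g(w/v)\,d\nu(w). \tag{8}$$

*Proof.* Write $I(v)=I(X;V)$ and $m(v)=\mathbb E\|X-\mathbb E[X|V]\|^2$. By (3),
$$\mathcal D(v)=-\frac n2\log v-I(v)+\frac{(1-v)(\mathbb E\|X\|^2-np)}{2p}.$$
The I-MMSE identity [20] gives $I'(v)=-m(v)/(2pv^2)$. Precisions of independent Gaussian observations add, so for $0<u<1$,
$$\begin{aligned}\mathbb E\widehat{\mathcal D}(u)&=-\frac n2\log u-I(uv)+I(v)+\frac{(1-u)(m(v)/v-np)}{2p}\\&=\mathcal D(uv)-\mathcal D(v)-(uv-v)\mathcal D'(v).\end{aligned} \tag{9}$$
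The left side is nonnegative. Hence $(\mathcal D(v)-\mathcal D(a))/(v-a)$ is nondecreasing in $v>a$, and $\mathcal D$ is convex. It is also nonnegative and tends to zero as $v\to1$.

Defining $\nu((v,1])=-\mathcal D'(v)$ gives (7). Equation (9) is then (8) for $g(w)=(w-u)^+$, and the general case follows by linearity. ∎

The second lemma is an EPI in which the summands share part of their noise.

**Lemma 3.** Let two independent centered vectors $X_1,X_2$ have arbitrary nominal variances $p_1,p_2$ and functions $f_1,f_2$. Let $f_+$ correspond to their sum, with nominal variance $p_1+p_2$. If $0<t_1,t_2\le t\le t_1+t_2$, then
$$f_+(t)\le f_1(t_1)+f_2(t_2)+2\varrho\sqrt{f_1(t_1)f_2(t_2)},\qquad\varrho=\frac{t_1+t_2-t}{\sqrt{t_1t_2}}.$$

*Proof.* For $A=X+G_t$, let $\rho$ be the gradient of its log-density. By Tweedie's formula,
$$\xi:=A+(p+t)\rho(A)=\mathbb E[X|A]+p\rho(A).$$
Put $\phi(t)=\mathbb E\|\xi\|^2$. De Bruijn's identity gives $\frac{d}{dt}D_{p+t}(A)=-\phi(t)/(2(p+t)^2)$. Therefore
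$$f(t)=\frac12\int_0^\infty\frac{\phi((1+r)t+rp)}{(1+r)^2}\,dr. \tag{10}$$

With an independent Brownian motion $\Omega$, take
$$A_1=X_1+\Omega_{t_1},\quad A_2=X_2+\Omega_t-\Omega_{t-t_2},\quad A_+=X_1+X_2+\Omega_t.$$
Each $A_+-A_i$ is independent of $(X_i,A_i)$. Thus $\mathbb E[\rho_i(A_i)|A_+]=\rho_+(A_+)$, and $\xi_+=\mathbb E[\xi_1+\xi_2|A_+]$.

Given $\Omega$, the vectors $\xi_1,\xi_2$ are independent. Their conditional means are centered functions of two Gaussian vectors with coordinatewise correlation $\varrho$. The maximal correlation of such vectors is $\varrho$, by the Hermite expansion [21]. Hence
$$\phi_+(t)\le\phi_1(t_1)+\phi_2(t_2)+2\varrho\sqrt{\phi_1(t_1)\phi_2(t_2)}.$$
Along the paths in (10), the overlap $t_1+t_2-t$ is multiplied by $1+r$, and each $t_i$ by at least $1+r$. The correlation therefore stays at most $\varrho$. Integrate and apply the Cauchy–Schwarz inequality. ∎

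### B. A bound at one resolution

Return to $p_1=\lambda$ and $p_2=\bar\lambda$, and let $f_i,\nu_i$ correspond to $X_i$.

**Lemma 4.** For any precisions with $\beta\gamma_2\ge35$ and $\bar\lambda^2(\gamma_1-\gamma_2)\ge148$, and any $0<\tau\le\beta/35$,
$$\Phi\ge\frac n2H_b(\lambda)+\kappa\int\chi\,d\nu_1-\Big(1+\frac{1089\tau}{\bar\lambda^3}\Big)f_2(\tau),$$
where
$$\chi(w)=\min\{11(w-\tfrac1{32})^+,\ 2-7w\},\qquad\kappa=\frac{\beta\bar\lambda}{16-4\bar\lambda}.$$
No power constraint is needed.

*Proof.* **Replacing the output by a posterior sample.** Split $Y_1$ into independent Gaussian observations $Y^a,Y^b$ of $S$, with precisions $\gamma_2$ and $\gamma=\gamma_1-\gamma_2$. Their weighted mean $Y_1$ is sufficient for $S$. Using fresh randomness, draw $S'$ from the conditional law of $S$ given $Y_1$. Put $\varepsilon=\mathbb E\|S-S'\|^2$.

The triples $(S',Y^a,Y^b)$ and $(S,Y^a,Y^b)$ have the same law. Thus $h(Y^b|Y^a,S')=h(G_{1/\gamma})$, and the parallelogram law gives
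$$\mathbb E\|Y^b-\tfrac12(S+S')\|^2=n/\gamma-\varepsilon/4.$$
The Gaussian maximum entropy bound now gives $I(X_1,X_2;Y^b|Y^a,S')\ge\gamma\varepsilon/8$. Moreover,
$$I(X_1,X_2;Y^a,S')\ge I(X_1;S')+I(X_2;Y^a|X_1),$$
and the last term equals $I(X_2;Y_2)$. Adding these bounds yields
$$\Delta\ge I(X_1;S')+\gamma\varepsilon/8. \tag{11}$$

**Auxiliary receivers.** Set $b_1=(1+\bar\lambda/32)^{-1}$, $b_2=3/4$, and
$$g_i=b_i(1-b_i)p_i,\qquad a_i=1-(1-b_i)p_i,\qquad r_i=a_i(1-a_i).$$
Define
$$\widetilde X_i=b_iX_i+G_{g_i},\qquad M_1=\widetilde X_1+X_2,\qquad M_2=X_1+\widetilde X_2.$$
Since $g_1=b_1^2\beta/32\ge\beta/35\ge1/\gamma_2$, the channel from $X_2$ to $M_1$ is a degraded version of the channel to $Y_2$. By data processing,
$$\begin{aligned}I(M_1;S')&\le I(U;Y_1)+I(M_1;X_1,X_2|U)\le L+I(X_1;\widetilde X_1),\\ I(M_2;S')&\le I(X_1;S')+I(X_2;\widetilde X_2).\end{aligned}$$
Together with (11), these give
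$$\Phi\ge\sum_{i=1}^2p_i\big[h(M_i)-h(M_i|S')-I(X_i;\widetilde X_i)\big]+\bar\lambda\gamma\varepsilon/8. \tag{12}$$

**Cancelling the sampling error.** In (12), use
$$h(M_i|S')\le\frac n2\log(2\pi r_i)+\frac{\mathbb E\|(M_i-a_iS)+a_i(S-S')\|^2}{2r_i}.$$
With $F=\lambda X_2-\bar\lambda X_1$,
$$M_1-a_1S=(1-b_1)F+G_{g_1},\qquad M_2-a_2S=-(1-b_2)F+G_{g_2}.$$
Since $p_ia_i(1-b_i)/r_i=1$, the two terms containing $\mathbb E\langle F,S-S'\rangle$ cancel. The terms containing $\|S-S'\|^2$ total
$$\frac\varepsilon2\sum_i\frac{a_i}{1-b_i}\le\frac\varepsilon2\Big(\frac{32}{\bar\lambda}+5\Big)\le\frac{\bar\lambda\gamma\varepsilon}8.$$
Thus $\Phi\ge\lambda\Psi_1+\bar\lambda\Psi_2$, where
$$\Psi_i=h(M_i)-I(X_i;\widetilde X_i)-\frac n2\log(2\pi r_i)-\frac{\mathbb E\|M_i-a_iS\|^2}{2r_i}.$$
Substituting (3) and using independence gives
$$\Psi_i=-\frac n2\log p_i\pm\frac{\lambda\mathbb E\|X_2\|^2-\bar\lambda\mathbb E\|X_1\|^2}{2p_i}+D_{b_ip_i}(\widetilde X_i)-D_{a_i}(M_i),$$
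with the plus sign for $i=1$. The moment terms cancel in the weighted sum. Dropping the divergence of $\widetilde X_2$ leaves
$$\Phi-\frac n2H_b(\lambda)\ge b_1f_1(\beta/32)-\lambda D_{a_1}(M_1)-\bar\lambda D_{a_2}(M_2). \tag{13}$$

**Bounding the divergences.** Apply Lemma 3 to $(b_1X_1,X_2)$ with $t=t_1=g_1$ and $t_2=\tau$, so that $\varrho^2=\tau/g_1$. Put $\eta=\bar\lambda^2/(32\lambda)$, for which $\eta g_1\ge\bar\lambda^3/1089$. The inequality $2\varrho\sqrt{xy}\le\eta x+\varrho^2y/\eta$ gives
$$a_1D_{a_1}(M_1)\le(1+\eta)b_1^2f_1(\beta/32)+(1+1089\tau/\bar\lambda^3)f_2(\tau).$$
Apply the same lemma to $(X_1,b_2X_2)$ with $t=g_2$, $t_2=b_2^2\tau$ and $t_1=t-t_2\ge5\beta/32$. Since $f_1$ is nonincreasing,
$$a_2D_{a_2}(M_2)\le f_1(5\beta/32)+\tfrac9{16}f_2(\tau).$$

Insert both bounds in (13). The coefficient of $f_2(\tau)$ is within the claimed bound because
$$\frac\lambda{a_1}+\frac{9\bar\lambda}{16a_2}\le\lambda+\frac\beta{32}+\frac{3\bar\lambda}4\le1.$$
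The coefficient of $f_1(\beta/32)$ is
$$\frac{b_1}{a_1}(\bar\lambda-\eta\lambda b_1)\ge\bar\lambda\Big(1-\frac{\bar\lambda}{32}\Big)^2\ge\frac{\bar\lambda}{a_2}\Big(1-\frac{5\bar\lambda}{16}\Big).$$
By (7), the $f_1$ terms are therefore at least the $\nu_1$-integral of
$$\frac\beta{a_2}\Big[\Big(1-\frac{5\bar\lambda}{16}\Big)(w-y)^+-(w-5y)^+\Big],\qquad y=\frac{\bar\lambda(1-w)}{32}.$$
If $w\ge5y$, the bracket is at least $\bar\lambda(2-7w)/16$. Otherwise it is at least $\frac{11}{16}(w-\frac1{32})^+$. In both cases the integrand is at least $\kappa\chi(w)$. ∎

### C. Side information

The function $\chi$ is negative for $w>2/7$, and nothing is assumed about $\nu_1$. Side information will remove this negative contribution.

For $0<v<1$, put $s=v/(1-v)$ and reveal $V=(V_1,V_2)$, where $V_i=X_i+G_{p_is}$. Given $V$, the variables $X_1$ and $(U,X_2)$ remain independent. Let $\widehat\Phi_v$ be the value of $\Phi$ for their conditional laws, with inputs centered and divided by $\sqrt v$, and with precisions
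$$\gamma_1^v=v\gamma_1-(1-v),\qquad\gamma_2^v=v\gamma_2-(1-v)/\bar\lambda.$$

**Lemma 5.** If $\gamma_2^v>0$, then $\Phi\ge\mathbb E\widehat\Phi_v+\delta_v$, where $\delta_v\ge0$ and
$$\delta_v\ge\int\min\{\lambda(w-v)^+,\tfrac{15}{16}\bar\lambda v(1-w)\}\,d\nu_1-\bar\lambda\int\min\{v,(w-\tfrac v{16})^+\}\,d\nu_2. \tag{14}$$

*Proof.* Write
$$\Phi=I(S;Y_1)-\lambda[I(S;Y_1|U)-I(X_2;Y_2|U)]-\bar\lambda I(X_2;Y_2).$$
Let $Y_1'$ and $Y_2'$ be fresh observations of $S$ and $X_2$, with precisions $\gamma_1^v/v$ and $\gamma_2^v/v$. Then $(V_1+V_2,Y_1')$ is equivalent to $Y_1$, and $(V_2,Y_2')$ is equivalent to $Y_2$. Hence
$$\begin{aligned}I(S;Y_1)&\ge I(S;V_1+V_2)+I(S;Y_1'|V),\\ I(S;Y_1|U)&\le I(X_1;V_1)+I(X_2;V_2|U)+I(S;Y_1'|U,V),\\ I(X_2;Y_2|U)&=I(X_2;V_2|U)+I(X_2;Y_2'|U,V).\end{aligned}$$
The last identity also holds without $U$. Substitution proves the first claim with
$$\begin{aligned}\delta_v&=I(S;V_1+V_2)-\lambda I(X_1;V_1)-\bar\lambda I(X_2;V_2)\\&=(1-v)[f_1(\lambda s)+f_2(\bar\lambda s)-f_+(s)],\end{aligned}$$
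where the second line follows from (3).

Now use Lemma 3 with $t_1+t_2=t=s$. The choice $t_2=\bar\lambda s$ gives $\delta_v\ge0$. The choice $t_2=\bar\lambda s/16$ gives (14), by (7). ∎

### D. Proof of Theorem 2

Call $u\in(0,1)$ *admissible* if $u\lambda\Gamma\ge36$ and $u\bar\lambda(B-\Gamma)\ge148$. For such $u$, Lemma 4 applies to $\widehat\Phi_u$, since
$$\beta\gamma_2^u=\lambda(u(1+\Gamma)-1)\ge35,\qquad\bar\lambda^2(\gamma_1^u-\gamma_2^u)\ge u\bar\lambda(B-\Gamma).$$

Take $v\le1/3$ with $v/6$ admissible. For $u\in\{v,v/6\}$, apply Lemmas 4 and 5 with some $\tau_u\le\beta/35$, and average using (8). Use $\delta_v\ge0$ at the first level and (14) at the second. Add the two inequalities.

**The contribution of $X_1$ is nonnegative.** With $x=w/v$, the integrand against $\nu_1$ is $v$ times
$$\kappa\chi(x)\mathbf 1_{x\le1}+\frac\kappa6\chi(6x)\mathbf 1_{x\le1/6}+\min\{\lambda(x-\tfrac16)^+,\tfrac5{32}\bar\lambda(1-w)\}.$$
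Negative terms occur on only two intervals.

- On $1/21\le x\le1/6$, the first two terms sum to $\kappa\min\{4x-\frac1{96},\frac73-14x\}\ge0$.
- On $2/7\le x\le1$, the first term is $-\kappa(7x-2)$. Since $\kappa\le\lambda/12$, its magnitude is at most $\lambda(x-\frac16)$. Since $\kappa\le\bar\lambda/48$ and $w\le1/3$, it is also at most $\frac5{32}\bar\lambda(1-w)$. The third term therefore covers it.

Consequently,
$$\Phi\ge\frac n2H_b(\lambda)-\frac12\int\Theta_v\,d\nu_2, \tag{15}$$
where
$$\begin{aligned}\Theta_v(w)={}&\bar\lambda\min\{\tfrac v6,(w-\tfrac v{96})^+\}\\&+\sum_{u\in\{v,v/6\}}\Big(1+\frac{1089\tau_u}{\bar\lambda^3}\Big)(\bar\lambda+\tau_u)\Big(w-\frac{u\tau_u}{\bar\lambda+\tau_u}\Big)^+\mathbf 1_{w\le u}.\end{aligned}$$

**The contribution of $X_2$ is controlled by $d$.** Put $v_*=1/(1+\Gamma)$. The power constraint, (3) and (7) give
$$d\ge\int(w-v_*)^+d\nu_2. \tag{16}$$

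For the explicit constant, take $v=1/3$, which (5) permits, and $\tau_u=1/\gamma_2^u$. Then
$$\frac{u\tau_u}{\bar\lambda+\tau_u}=v_*,\qquad\bar\lambda+\tau_u\le\frac{36}{35}\bar\lambda,\qquad\tau_u\le\frac{36\bar\lambda}{35u\Gamma}.$$
Also $v/96>v_*$. Hence $\frac12\Theta_v(w)$ is at most $(w-v_*)^+$ times
$$\frac{\bar\lambda}2\Big[1+\frac{36}{35}\Big(2+\frac{1089\cdot21.6}{\bar\lambda^2\Gamma}\Big)\Big]\le1.6\,\bar\lambda+\frac{13000}{\bar\lambda\Gamma}.$$
Equations (15) and (16) prove the first assertion.

For the second, take $\tau_u=\beta/35$. Then $\Theta_v(w)\le A_\lambda v\,\mathbf 1\{w>\lambda v/216\}$ for a constant $A_\lambda$ depending only on $\lambda$. Fix $m$ and put $v_j=2^{-j}/3$ for $0\le j<m$. When $\min\{\Gamma,B-\Gamma\}$ is large enough, every $v_j/6$ is admissible and $v_*\le\lambda v_{m-1}/432$. Summing a geometric series gives
$$\sum_{j<m}\Theta_{v_j}(w)\le\frac{432A_\lambda}\lambda\,w\,\mathbf 1\{w>2v_*\}\le\frac{864A_\lambda}\lambda(w-v_*)^+.$$
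Averaging (15) over $j$ proves (6) with $c=432A_\lambda/(\lambda m)$. Choose $m$ large. ∎

*Remark.* Let $X_2=U$ be uniform on a capacity-achieving code, so that $d=o(n)$, and let $X_1$ have finite support. Scale both inputs to infinity with $\Gamma$ fixed. For $\lambda\Gamma\ge700$, (6) becomes the discrete EPI
$$H(X_1+X_2)\ge\lambda H(X_1)+\bar\lambda H(X_2)+\frac n2H_b(\lambda)-o(n).$$

## V. Exact Boundary Points

Consider any reliable and secure sequence of codes, and put $U=(W_2,K)$. Given $W_1$, the input $X_1$ is independent of $(U,X_2)$. Let $\overline L$ and $\overline\Delta$ be the averages of $L$ and $\Delta$ over $W_1$. The quantity $d\ge0$ does not depend on $W_1$.

Secrecy and Fano's inequality give
$$I(U;Y_1|W_1)\le H(K)+I(W_2;Y_1)+H(W_1|Y_1)\le nR_K+o(n).$$
They also give, up to $o(n)$,
$$nR_1\le I(S;Y_1)-I(S;Y_1|W_1),\qquad nR_2\le I(U;Y_2)=I(X_2;Y_2)-I(X_2;Y_2|U).$$
Since $I(S;Y_1)\le nC_\Sigma$, we obtain, again up to $o(n)$,
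$$nR_1\le n(C_\Sigma-C_2)+d-\overline\Delta, \tag{17}$$
$$nR_2\le n(C_2+R_K)-d-\overline L, \tag{18}$$
$$nR_2\le nC_2-d. \tag{19}$$

### A. The corner point

**Theorem 3.** Let $\lambda=e^{-2R_K}$ and $R_1^\star=\max\{R_1:(R_1,C_2)\in\mathcal C(R_K)\}$.

(a) If $R_K\ge C(B/P)$ and (5) holds, then
$$R_1^\star=\frac12\log\frac{(1+P+B)(1-e^{-2R_K})}{1+\Gamma}.$$

(b) If $B\le\Gamma$ and $C(B/(1+P))\le R_K\le C(B)$, then
$$R_1^\star=\frac12\log\frac{(1+P+B)(1-e^{-2R_K})}{B}.$$

*Proof.* When $R_2=C_2$, (18) and (19) give $d=o(n)$ and $\overline L\le-\frac n2\log\lambda+o(n)$.

(a) Averaging (6) over $W_1$ gives $\overline\Delta\ge-\frac n2\log\bar\lambda-o(n)$. By (17), $R_1\le R_1(\lambda)$. Theorem 1 attains this value, since $R_K\ge C(B/P)$ is equivalent to $\lambda B/\bar\lambda\le P$.

(b) For achievability, use Lemma 1 with $\ell=1$, constant $T$, Gaussian $X_2$ and $X_1=V+J$. Here $V$ and $J$ are independent Gaussians of variances $P-Q$ and $Q=\lambda B/\bar\lambda-1\in[0,P]$.

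For the converse, $N\le1$ implies $I(X_2;Y_1|U,W_1)\le I(X_2;Y_2|U)$. Thus $\overline L\ge I(X_2;Y_1|W_1)$, and
$$\lambda\overline L+\bar\lambda(\overline\Delta+nC_2-d)\ge h(Y_1|W_1)-\lambda h(X_1+Z_1|W_1)-\bar\lambda h(Z_1). \tag{20}$$

Let $\mathcal W$ denote quadratic Wasserstein distance. Talagrand's inequality [8, (5)] gives
$$\mathcal W^2(Y_2,G_{B+N})\le2(B+N)D_{B+N}(Y_2)\le2(B+N)d.$$
Adding the independent vector $X_1+G_{1-N}$ cannot increase this distance. By [8, Corollary 4], if $A,A'$ are independent of $Z_1$ and have second moments at most $np$, then
$$|h(A+Z_1)-h(A'+Z_1)|\le7\sqrt{n(1+p)}\;\mathcal W(A+Z_1,A'+Z_1).$$
Apply this for each value of $W_1$ and average. Replacing $X_2$ by $G_B$ then changes $h(Y_1|W_1)$ by $o(n)$.

After this replacement, the classical EPI bounds the right side of (20) below by $\frac n2[H_b(\lambda)+\bar\lambda\log B]$. Hence $\overline\Delta+nC_2\ge\frac n2\log(B/\bar\lambda)-o(n)$, and (17) completes the proof. ∎

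*Remark.* Consider the key-splitting region [1, Corollary 1] under the hypotheses of (a), with artificial noise power $A$. To reach $R_2=C_2$ with a nonzero common layer, receiver 1 must decode that layer at its full rate. This forces $1+A\le N$, and then secrecy requires $R_K\ge C_2$, contrary to (5).

Without a common layer, secrecy requires $1+A\ge\lambda B/\bar\lambda$, so $R_1\le C_\Sigma-\frac12\log(B/\bar\lambda)$. The convex hull does not help, because $R_2=C_2$ is an extreme face. Key splitting therefore loses at least $\frac12\log(B/(1+\Gamma))$, which can be arbitrarily large.

### B. Weighted sum capacity

**Theorem 4.** Let $0<\mu<1$, $R_K\ge0$ and $\lambda=\min\{1/(1+\mu),e^{-2R_K}\}$. There is a finite $\Gamma_0(\mu,R_K)$ such that, whenever $\Gamma\ge\Gamma_0$ and $2\Gamma\le B\le\bar\lambda P/\lambda$,
$$\max_{\mathcal C(R_K)}(\mu R_1+R_2)=\mu R_1(\lambda)+R_2(\lambda).$$
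For $\mu\le1/3$, one may take $\Gamma_0=\max\{2\cdot10^5/\mu,\ 700/\lambda\}$.

*Proof.* Choose $\Gamma_0$ so that (5) holds and Theorem 2 applies with $c\le\bar\lambda(1-\mu)/\mu$. For $\mu\le1/3$, the stated value suffices. Indeed, $\bar\lambda\ge3\mu/4$ gives (5), and
$$\frac{\mu c}{\bar\lambda}\le1.6\mu+\frac{16\cdot13000}{9\mu\Gamma}\le1.6\mu+0.12\le1-\mu.$$

Achievability follows from Theorem 1. For the converse, put $\theta=\mu\lambda/\bar\lambda\le1$. Add (17), (18) and (19) with weights $\mu$, $\theta$ and $1-\theta$:
$$n(\mu R_1+R_2)\le n[\mu(C_\Sigma-C_2)+C_2+\theta R_K]-(1-\mu)d-\frac\mu{\bar\lambda}(\lambda\overline L+\bar\lambda\overline\Delta)+o(n).$$
After (6) is applied, the coefficient of $d$ is nonpositive. Therefore
$$\mu R_1+R_2\le\mu R_1(\lambda)+C_2+\theta\big(R_K+\tfrac12\log\lambda\big).$$
Either $\theta=1$ or the last parenthesis vanishes. In both cases the right side is $\mu R_1(\lambda)+R_2(\lambda)$. ∎

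*Remarks.*

1. For $R_K\le C(\mu)$, the optimal point is $(C_\Sigma-C_2-C(1/\mu),\ C_2+R_K-C(\mu))$. Varying $\mu$ traces an arc of (1), even without a key.
2. The threshold cannot be uniform as $\mu\to1$. For a fixed channel with $B\le P$ and $R_K=0$, the sum rate on (1) tends to $C_\Sigma-\log2$. This is smaller than the sum rate of the achievable pair $(C(P),0)$.

## VI. Numerical Results

Rates in this section are in bits.

Take equal direct links with $P=\Gamma=50$ dB, and $B=60$ dB. Theorem 3(a) gives the corner for all key rates from $1.73$ to $3.57$. At $R_K=2$, the largest rates of user 1 compatible with $R_2=C_2$ are:

| Setting | $R_1$ |
|---|---|
| Key splitting with Gaussian artificial noise [1] | 0.02 |
| Secrecy capacity, attained by lattice jamming | 1.68 |
| No secrecy constraint | 1.73 |

For a curved arc, take $\Gamma=70$ dB, $B=80$ dB, $P=100$ dB and $R_K=0$. Theorem 4 applies for $0.02\le\mu\le1/3$. The boundary therefore coincides with (1) for $2.16\le R_1\le3.99$.

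## VII. Conclusion

In the strong-interference regimes of Theorems 3(a) and 4, the optimal exchange between key rate and message rates is given by (1). It is attained by using the key as wiretap randomization and jamming on a coset of the interferer's lattice.

The rest of the region is not determined here. This includes the parts where the jamming power constraint is binding, key rates within a few bits of $C_2$, and slopes close to $-1$ at a fixed SNR. The thresholds have not been optimized, and the one obtained for $\mu>1/3$ can be very large.
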